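\documentclass[11pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}
\usepackage[a4paper,margin=1in]{geometry}

\newcommand{\Lazy}{\textsc{Lazy}}
\newcommand{\sd}{\mathbin{\triangle}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{An Instance-Optimality Trichotomy for Vertex-Constrained\\
Subgraph Problems under Local Discovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bidirectional Dijkstra is instance-optimal for shortest paths when a
positively weighted graph is accessed by local discovery. We ask which
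other problems admit such an algorithm. We consider finding a
minimum-weight edge set in a positively weighted undirected simple
graph, subject to a constraint at every vertex drawn from a fixed
finite language. Exploration starts at the vertices that reject the
empty set. We assume that the language contains three elementary degree
constraints, and that it either contains an unconstrained leaf or has
only constant-parity constraints. For every such language, the best
instance-optimality ratio in query complexity, over feasible instances
with at most $n$ vertices, is $\Theta(1)$, $\Theta(\sqrt n)$, or
$\Theta(n/\log n)$. It is constant exactly when every constraint is a
delta-matroid. One deterministic algorithm attains all three bounds,
and the lower bounds hold for randomized algorithms.

In the delta-matroid case the ratio is at most $23$, whatever the
degrees and the number of terminals. This gives instance-optimal
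algorithms for feasible instances of minimum-weight $T$-joins and of
general factors with gaps of length at most one. For $T$-joins the
ratio remains constant when the vertex set is known, both on
multigraphs and on simple graphs with randomly ordered adjacency lists.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a positively weighted undirected graph, a shortest $st$-path is a
minimum-weight edge set whose odd-degree vertices are $s$ and $t$.
Other conditions at the vertices give $T$-joins, matchings, general
factors, and exact covers. An algorithm for such a problem is
\emph{instance-optimal}~\cite{FLN} if no correct algorithm saves more
than a constant factor in queries on any single input. The competitor
may be designed for that input, so the requirement is that finding the
answer costs little more than verifying it.

Haeupler, Hlad\'{\i}k, Rozho\v{n}, Tarjan, and T\v{e}tek~\cite{HHRTT}
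proved that bidirectional Dijkstra has this property on positively
weighted multigraphs. Bertram, Jensen, Thorup, Wang, and
Yan~\cite{BJTWY} showed that on simple graphs with a known vertex set
the answer depends on the model. Po\v{z}ar~\cite{Pozar} recovered the
guarantee on all positively weighted simple graphs in a
\emph{local-discovery} model, where an algorithm starts from the
terminals and learns of other vertices only by following edges.

These papers fix the problem and vary the oracle. We fix local
discovery and vary the problem. It is not evident that any guarantee
survives with many terminals. A tailored competitor knows which
terminals are worth searching from, whereas an algorithm that divides
its work equally among $k$ terminals can lose a factor of order $k$.

\paragraph{Setting and scope.}
A problem is specified by a \emph{language} $\Gamma$, a set of
constraints saying which sets of incident edges a vertex accepts. The
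\emph{terminals} are the vertices that reject the empty set, and they
are given to the algorithm. We call $\Gamma$ \emph{admissible} if it
contains three elementary constraints already present in the
shortest-path problem and meets a parity condition
(Definition~\ref{def:admissible}). Weights are strictly positive, and
only queries are counted. Algorithms must be correct on all instances,
but ratios are measured on feasible ones.
Section~\ref{sec:open} explains why that restriction is needed.

\paragraph{Main contributions.}
\begin{enumerate}
\item \textbf{A trichotomy.}
For every finite admissible language, the best ratio under local
discovery is
\[
\Theta(1),\qquad \Theta(\sqrt n),\qquad\text{or}\qquad\Theta(n/\log n).
\]
In these three cases the cost of finding the optimum is, at worst,
linear, quadratic, or exponential in the cost of verifying it. A single
deterministic algorithm, which need not know the language, attains the
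optimal order in each case.

\item \textbf{Instance optimality for delta-matroids.}
The first case occurs exactly when every constraint is a delta-matroid.
The ratio is then at most $23$, even for infinite admissible languages.
The key fact is that revealing one edge changes, apart from its own two
ends, at most two of the unexplored edge ends on which an optimistic
solution relies.

\item \textbf{The two polynomial regimes.}
The other two cases are separated by whether the nonterminal
constraints can build an \emph{amplifier}, a gadget in which some edges
force a larger number of edges. Both cases occur for degree
constraints. We do not show that the existence of an amplifier is
decidable.

\item \textbf{$T$-joins and general factors.}
With ordinary adjacency queries, the local-discovery ratio is at most
$33$ for $T$-joins and for general factors with gaps of length at most
one. With a known vertex set, the ratio is constant for constant-parity
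delta-matroids on multigraphs, and for $T$-joins on simple graphs in
the order-oblivious model.
\end{enumerate}

\paragraph{Relation to earlier work.}
For two connected terminals in an undirected graph, the $T$-join
results specialize to constant-ratio guarantees known
from~\cite{HHRTT,BJTWY,Pozar}. We know of no earlier
instance-optimality result for general $T$-joins or factors. We borrow
the insertion of undiscovered vertices and the use of weight-critical
edges from Po\v{z}ar, and the edge switch from Haeupler et al.
The closest classification we know is that of Ben-Eliezer, Grossman,
and Naor~\cite{BGN}, who study the detection of fixed substructures
against competitors that know the input up to relabeling.

Solving an optimistic relaxation and checking what it uses is the idea
of lazy shortest-path search~\cite{DS}. Querying sets that every
certificate must meet is the witness-set method~\cite{BHKR}, and our
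bound on the number of rounds is a block-sensitivity
argument~\cite{Nisan}. Feder~\cite{Feder} showed that constraints which
are not delta-matroids can simulate fan-out, and our hard instances
start from that idea. Valuated delta-matroids, in the generality needed
here, were introduced by Cheung, Chin, Liu, and Vinzant~\cite{CCLV}.
Closure under composition is known for unweighted
delta-matroids~\cite{BC} and for constant-parity
valuations~\cite{KMT}. We prove the version that we use.

Section~\ref{sec:prelim} defines the model, and Section~\ref{sec:lazy}
gives the algorithm and the main theorem. Sections~\ref{sec:delta}
and~\ref{sec:gaps} treat the constant and polynomial regimes.

\section{Preliminaries}
\label{sec:prelim}

A \emph{constraint} of arity $d$ is a family of subsets of
$\{1,\dots,d\}$, and a \emph{language} $\Gamma$ is a set of constraints.
A \emph{$\Gamma$-instance} is a finite simple graph $G=(V,E)$ with
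weights $\ell:E\to\mathbb R_{>0}$ and a constraint $R_v\in\Gamma$ of
arity $\deg(v)$ at each vertex $v$. The positions in the adjacency list
of $v$ are its \emph{ports}, so each edge owns two ports. An edge set
\emph{uses} the ports of its edges. It is a \emph{solution} if the
ports it uses at each vertex $v$ form a member of $R_v$.

We write $\mu=\mu(G)$ for the minimum weight of a solution, with
$\mu=\infty$ if $G$ is infeasible. A \emph{terminal} is a vertex with
$\emptyset\notin R_v$. There are $k$ terminals, and we assume $k\ge1$,
since otherwise $\mu=0$.

For $B\subseteq\{0,\dots,d\}$, the \emph{degree constraint} $[B]_d$
accepts the sets whose size lies in $B$. Four of these have names:
\[
\text{cap }[0]_1,\qquad \text{wire }[0,2]_2,\qquad
\text{switch }[1]_2,\qquad \text{free leaf }[0,1]_1 .
\]
Of these, only a switch is a terminal. A constraint has \emph{constant
parity} if the sizes of its members are all even or all odd.

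\begin{definition}[Admissible language]
\label{def:admissible}
A language is \emph{admissible} if it contains the cap, the wire, and
the switch, and either contains the free leaf or consists of
constant-parity constraints.
\end{definition}

For example, the constraints ``even degree'' and ``odd degree'' of all
arities form an admissible language. Its problem is the minimum-weight
$T$-join, where $T$ is the set of terminals.

\begin{definition}[Delta-matroid~\cite{Bouchet}]
A constraint $R$ is a \emph{delta-matroid} if for all $U,W\in R$ and
$a\in U\sd W$ there is $b\in U\sd W$, possibly $b=a$, with
$U\sd\{a,b\}\in R$.
\end{definition}

A degree constraint $[B]_d$ is a delta-matroid exactly when consecutive
members of $B$ differ by at most two, that is, when its \emph{gaps}
have length at most one. This is also the condition in Cornu\'ejols's
polynomial-time algorithm for general factors~\cite{Cornuejols}.

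\begin{definition}[Gadgets and amplifiers]
A \emph{gadget} is an unweighted $\Gamma$-instance in which some ports
are left \emph{dangling}, without an edge. It \emph{accepts} a set $Z$
of dangling ports if $Z$, together with the ports of some edge set,
satisfies every constraint. An \emph{amplifier} is a gadget without
terminals whose dangling ports are partitioned into inputs $I$ and
outputs $O$, such that $|O|>|I|$ and $I\cup O$ is the unique accepted
set containing $I$.
\end{definition}

A gadget without terminals accepts $\emptyset$, so an amplifier has at
least one input.

\begin{definition}[Local discovery, after~\cite{Pozar}]
The algorithm receives opaque handles for the terminals and no other
information about $G$. At a vertex $v$ whose handle it holds, it may
make two kinds of unit-cost query. A \emph{vertex query} returns
$\deg(v)$ and $R_v$. A \emph{port query} returns the weight of the edge
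at a given port of $v$, the handle of its other endpoint, and its port
there.
\end{definition}

\paragraph{Global conventions.}
A randomized algorithm $A$ is \emph{correct} if it returns $\mu(G)$
with probability at least $0.9$ on every $\Gamma$-instance. Let
$T_A(G)$ be its expected number of queries, and put
\[
\tau(G)=\inf_{A\text{ correct}}T_A(G),\qquad
\rho_\Gamma(n)=\inf_{A\text{ correct}}\ \sup_G\frac{T_A(G)}{\tau(G)} .
\]
The supremum is over feasible instances with at most $n$ vertices.
When $G$ and a correct $A$ are fixed, we write $Q=T_A(G)$ and let
$p(e)$ be the probability that $A$ queries a port of the edge $e$.
Functions on edges or ports extend to sets by summation. In particular,
$p(E)\le Q$.

\begin{lemma}[Coupling]
\label{lem:coupling}
Let $G'$ be a $\Gamma$-instance on a superset of the vertices of $G$,
with the same terminals and with $\mu(G')\ne\mu(G)$. Suppose that
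queries at vertices of $G$ have the same answers in both instances,
except at ports of the edges in a set $D\subseteq E(G)$. Then
$p(D)\ge4/5$.
\end{lemma}

\begin{proof}
Run $A$ on both instances with the same coins. With probability at
least $1-p(D)$ it queries no port of $D$. The two runs then coincide,
and one of them errs. Hence $1-p(D)\le0.1+0.1$.
\end{proof}

\section{Lazy Exploration and the Trichotomy}
\label{sec:lazy}

For $Y\subseteq E$, call a port \emph{loose} if its edge is not in $Y$.
A \emph{relaxed solution} for $Y$ is a pair $(F,S)$, where
$F\subseteq Y$ and $S$ is a set of loose ports, such that $S$ and the
ports of $F$ together satisfy every constraint. Thus each end of an
edge outside $Y$ can be used separately and at no cost. Define
\[
\omega_Y(S)=\min\{\ell(F):(F,S)\text{ is a relaxed solution for }Y\},
\]
with $\min\emptyset=\infty$.

\begin{algorithm}[H]
\caption{\Lazy}
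\begin{algorithmic}[1]
\State $X\gets\emptyset$; make a vertex query at every terminal
\Loop
\State \textbf{if} $X$ has no relaxed solution \textbf{then return} $\infty$
\State Choose a relaxed solution $(F,S)$ for $X$ minimizing $\ell(F)$, and then $|S|$
\State \textbf{if} $S=\emptyset$ \textbf{then return} $F$ and $\ell(F)$
\State Query every port in $S$ and add the revealed edges to $X$
\State Make a vertex query at every newly discovered vertex
\EndLoop
\end{algorithmic}
\end{algorithm}

An undiscovered vertex meets no edge of $X$ and accepts $\emptyset$.
It therefore contributes no port to $S$, and $(F,S)$ can be computed
from the answers received. A solution $J$ yields the relaxed solution
consisting of $J\cap X$ and the ports of $J\setminus X$, whose weight
is at most $\ell(J)$. So both return statements are correct. We call an
iteration with $S\ne\emptyset$ a \emph{round}. Each round enlarges $X$,
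and no port is queried twice.

\begin{theorem}[Trichotomy]
\label{thm:main}
Let $\Gamma$ be a finite admissible language. Under local discovery,
the following hold, with $G$ ranging over feasible $\Gamma$-instances.
\begin{enumerate}
\item[(i)] If every constraint is a delta-matroid, then
$T_{\Lazy}(G)\le23\,\tau(G)$ and $\rho_\Gamma(n)=\Theta(1)$.
This part also holds for infinite admissible $\Gamma$.
\item[(ii)] If some constraint is not a delta-matroid and $\Gamma$ has
no amplifier, then $T_{\Lazy}(G)=O(\tau(G)^2)$ and
$\rho_\Gamma(n)=\Theta(\sqrt n)$.
\item[(iii)] If some constraint is not a delta-matroid and $\Gamma$ has
an amplifier, then $T_{\Lazy}(G)\le2^{O(\tau(G))}$ and
$\rho_\Gamma(n)=\Theta(n/\log n)$.
\end{enumerate}
In each case \Lazy{} has ratio $O(\rho_\Gamma(n))$. The constants in
(ii) and (iii) depend on $\Gamma$.
\end{theorem}

All three upper bounds rest on the fact that undiscovered vertices can
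turn a relaxed solution into a real one. From now on, $G$ is feasible
and $A$ is an arbitrary correct competitor.

\begin{lemma}[Realizing relaxed solutions]
\label{lem:realize}
Let $\Gamma$ be admissible.
\begin{enumerate}
\item[(a)] Every edge $e$ of an optimal solution has $p(e)\ge4/5$.
Consequently $Q\ge4/5$ and $k\le5Q/2$.
\item[(b)] If $\omega_Y(S)<\mu$ and $D$ is the set of edges owning a
port of $S$, then $p(D)\ge4/5$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Halving $\ell(e)$ lowers the optimum, so Lemma~\ref{lem:coupling}
applies. An optimal solution $J$ meets every terminal. Hence
$1\le k\le2|J|$ and $\frac45|J|\le Q$.

(b) Take a relaxed solution $(F,S)$ with $\ell(F)<\mu$. Delete the
edges of $D$, and join each vacated port outside $S$ to a new cap. If
$\Gamma$ contains the free leaf, join each port of $S$ to a new free
leaf by a light edge.

Otherwise all constraints have constant parity. Counting the ports used
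by $(F,S)$ and by a solution $J$ gives $2|F|+|S|\equiv2|J|\pmod2$, so
$|S|$ is even. Pair up the ports of $S$, and join each pair by a light
path through two new wires.

In both cases the graph is simple and has no new terminals. The set $F$
together with the light edges is a solution, and its weight is below
$\mu$ if those edges are light enough. Apply Lemma~\ref{lem:coupling}.
\end{proof}

\begin{lemma}[Number of rounds]
\label{lem:rounds}
If $\Gamma$ is admissible, \Lazy{} performs at most $5Q/4$ rounds.
\end{lemma}

\begin{proof}
Let $J$ be optimal. In every round $\ell(F)<\mu$. Indeed, if
$J\not\subseteq X$, then $\ell(F)\le\ell(J\cap X)<\mu$. If
$J\subseteq X$ and $\ell(F)=\mu$, then $(J,\emptyset)$ would have been
preferred to $(F,S)$. By Lemma~\ref{lem:realize}(b), the set $D$ of
edges revealed in the round has $p(D)\ge4/5$. These sets are disjoint
for different rounds, and $p(E)\le Q$.
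\end{proof}

\section{Instance Optimality for Delta-Matroid Constraints}
\label{sec:delta}

Lemma~\ref{lem:rounds} credits the competitor with only constant work
per round, although a round may contain many queries. For
delta-matroids we show that at least half of the queries in each round
are at edges which the competitor reads with constant probability.

\subsection{Stability of relaxed optima}

\begin{definition}[Valuated delta-matroid~\cite{CCLV}]
A function $\omega:2^P\to\mathbb R\cup\{\infty\}$ on a finite set $P$
is a \emph{valuated delta-matroid} if the following holds for every
$w\in\mathbb R^P$. Whenever $S\mapsto\omega(S)+w(S)$ has a finite
minimum attained by exactly two sets, they differ in at most two
elements.
\end{definition}

For distinct $a,b\in P$ and $Z\subseteq\{a,b\}$, define the \emph{slice}
$\omega^Z(S)=\omega(S\cup Z)$ for $S\subseteq P\setminus\{a,b\}$.
A slice is \emph{proper} if it has a finite value.

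\begin{lemma}[Minimizers of slices]
\label{lem:slices}
Let $\omega$ be a valuated delta-matroid and
$w\in\mathbb R^{P\setminus\{a,b\}}$. Suppose that $\omega^Z+w$ has a
unique minimizer $S^Z$ for every proper slice. Then any two proper
slices satisfy
\[
|S^Z\sd S^{Z'}|\le|Z\sd Z'| .
\]
\end{lemma}

\begin{lemma}[Composition]
\label{lem:composition}
If all constraints of $G$ are delta-matroids, then $\omega_Y$ is a
valuated delta-matroid for every $Y\subseteq E$.
\end{lemma}

\begin{lemma}[Small improvements]
\label{lem:small}
Let $\omega$ be a valuated delta-matroid with $\omega(\emptyset)$
finite. If $\omega(S)<\omega(\emptyset)$ for some $S$, then this holds
for some $S$ with $|S|\le2$.
\end{lemma}

\begin{proof}[Proofs]
See Appendix~\ref{app:valuated}.
\end{proof}

\begin{lemma}[Half of each round lies in any certificate]
\label{lem:half}
Suppose all constraints of $G$ are delta-matroids. Let $C\subseteq E$
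be such that $\emptyset$ minimizes $\omega_Y$ for every $Y\supseteq C$.
Then in every round of \Lazy, at least half of the ports of $S$ belong
to edges of $C$.
\end{lemma}

\begin{proof}
Fix a round. We imagine revealing the edges $e_1,\dots,e_r$ of
$C\setminus X$ one at a time. Put $Y_j=X\cup\{e_1,\dots,e_j\}$, and
choose positive port weights $\eta$ such that
\begin{enumerate}
\item[(1)] $S$ is the unique minimizer of $\omega_X+\eta$;
\item[(2)] $\eta(a)+\eta(b)<\ell(e)$ for every edge $e$ with ports $a,b$;
\item[(3)] no function $\omega_{Y_j}+\eta$ takes the same finite value twice.
\end{enumerate}
Since $S$ is a smallest minimizer of $\omega_X$, conditions (1) and (2)
hold if $\eta$ is $\varepsilon$ on $S$ and $2\varepsilon$ elsewhere,
for small $\varepsilon$. A small generic perturbation then gives (3).

Let $S_j$ minimize $\omega_{Y_j}+\eta$. Then $S_0=S$. Also
$S_r=\emptyset$, because $Y_r\supseteq C$ and $\eta$ is positive.
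Let $a,b$ be the ports of $e_{j+1}$, and put $Z=S_j\cap\{a,b\}$.
We claim that
\begin{equation}
\label{eq:step}
|(S_j\setminus Z)\sd S_{j+1}|\le|Z| .
\end{equation}
By Lemma~\ref{lem:composition} and (3), Lemma~\ref{lem:slices} applies
to $\omega=\omega_{Y_j}$ with weights $\eta$. We have
$S_j\setminus Z=S^Z$, and
\begin{equation}
\label{eq:glue}
\omega_{Y_{j+1}}=\min\bigl\{\omega^{\emptyset},\
\omega^{\{a,b\}}+\ell(e_{j+1})\bigr\}.
\end{equation}
So $S_{j+1}$ is $S^\emptyset$ or $S^{\{a,b\}}$. If $|Z|\ge1$, then both
$\emptyset$ and $\{a,b\}$ are within distance $|Z|$ of $Z$, and
Lemma~\ref{lem:slices} gives~\eqref{eq:step}. If $Z=\emptyset$, then
using both ports was not optimal at price $\eta(a)+\eta(b)$. By (2) it
is not optimal at price $\ell(e_{j+1})$ either, so $S_{j+1}=S_j$.

Let $\Phi_j$ be the number of ports of $S_j$ on edges outside $C$,
minus the number on edges of $C$. Removing $Z$ raises this quantity by
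$|Z|$. By~\eqref{eq:step}, the remaining changes lower it by at most
$|Z|$. Therefore $\Phi_0\le\Phi_1\le\dots\le\Phi_r=0$.
\end{proof}

\subsection{The constant bound}

\begin{proposition}
\label{prop:count}
Suppose all constraints of $G$ are delta-matroids, and let
$0<\gamma\le4/5$. Assume that $p(e)\ge4/5$ on an optimal solution, and
that
\begin{equation}
\label{eq:pairs}
|S|\le2\ \text{ and }\ \omega_Y(S)<\mu
\quad\Longrightarrow\quad p(D)\ge\gamma
\end{equation}
for all $Y$ and $S$, where $D$ is the set of edges owning a port of
$S$. Then \Lazy{} makes at most $8Q/\gamma$ port queries and at most
$8Q/\gamma+5Q/2$ vertex queries.
\end{proposition}

\begin{proof}
Let $C=\{e:p(e)\ge\gamma/2\}$, so that $|C|\le2Q/\gamma$. Take
$Y\supseteq C$. As $C$ contains an optimal solution,
$\omega_Y(\emptyset)=\mu$. Any set $D$ of at most two edges outside $Y$
has $p(D)<\gamma$. By~\eqref{eq:pairs} and
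Lemmas~\ref{lem:composition} and~\ref{lem:small}, $\emptyset$ minimizes
$\omega_Y$.

The edges of $C$ own $2|C|$ ports, each queried at most once.
Lemma~\ref{lem:half} therefore bounds the number of port queries by
$4|C|\le8Q/\gamma$. Each port query discovers at most one vertex, and
there are $k\le5Q/2$ terminals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Lemma~\ref{lem:realize} gives the hypotheses of
Proposition~\ref{prop:count} with $\gamma=4/5$. The total is at most
$10Q+12.5Q\le23Q$. Take the infimum over $A$.
\end{proof}

\subsection{Ordinary adjacency lists and a known vertex set}

An \emph{ordinary} adjacency query returns the neighbor and the weight,
but not the port at the other end. For $T$-joins, a vertex query is
just a degree query.

\begin{corollary}[$T$-joins and general factors]
\label{cor:joins}
Let $\Gamma$ be an admissible language of degree constraints with gaps
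of length at most one, such as the $T$-join language. Under local
discovery with ordinary adjacency queries, there is a deterministic
algorithm with ratio at most $33$ on feasible instances.
\end{corollary}

\begin{proof}
The constraints are symmetric. So we may assume that at each vertex $S$
consists of the first loose ports in the list, and only their number
has to be computed. Read each list in order, passing over entries whose
edges were known before the current round. Each known edge is passed
over at most once, which at most doubles the number of port queries.
The competitor has a weaker oracle, so the bounds on $p$ still hold.
The total is at most $20Q+12.5Q$.
\end{proof}

In the \emph{standard} model the vertex set is known and any vertex may
be queried. The terminals are still given. In its
\emph{order-oblivious} version~\cite{BJTWY}, a competitor must be
correct for all identifiers and list orders, but its cost is averaged
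over uniformly random ones.

\begin{theorem}[Known vertex set]
\label{thm:standard}
In the standard model, the following deterministic ratios are
achievable on feasible instances with positive weights.
\begin{enumerate}
\item[(a)] At most $23$ on multigraphs, with loops allowed, for any
language of constant-parity delta-matroids.
\item[(b)] At most $93$ for $T$-joins on simple graphs, in the
order-oblivious model with ordinary adjacency queries.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:standard}.
\end{proof}

\section{Instance-Optimality Gaps for Other Constraints}
\label{sec:gaps}

In this section $\Gamma$ is finite and admissible, and $\Delta$ is its
largest arity. Note that \Lazy{} makes at most $\Delta+1$ queries per
discovered vertex.

\begin{lemma}[Rounds without amplifiers]
\label{lem:noamp}
If $\Gamma$ has no amplifier, then $|S|\le\Delta k$ in every round.
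\end{lemma}

\begin{proof}
Form a gadget from the nonterminal vertices and the edges of $F$
between them. Its inputs $I$ are the nonterminal ports of those edges
of $F$ that lead to terminals. Its outputs $O$ are the nonterminal
ports in $S$. Attach a new cap to every other port left without an
edge.

The gadget has no terminals and accepts $I\cup O$. Suppose it accepted
a smaller set containing $I$. Edges to caps cannot be used, so the
witnessing edge set lies in $F$. Leaving $(F,S)$ unchanged at the
terminals, we would obtain a relaxed solution of weight at most
$\ell(F)$ with fewer loose ports. This contradicts the choice of
$(F,S)$.

Since the gadget is not an amplifier, $|O|\le|I|$. The other ends of
the input edges and the ports of $S\setminus O$ are distinct ports at
terminals. Hence $|S|\le|I|+|S\setminus O|\le\Delta k$.
\end{proof}

\begin{proposition}[Hard instances]
\label{prop:hard}
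Suppose some constraint of $\Gamma$ is not a delta-matroid. For every
correct algorithm $A$ and every large $n$, there is a feasible instance
$G$ with at most $n$ vertices such that
\[
T_A(G)=\Omega(n)\qquad\text{and}\qquad\tau(G)=O(\sqrt n).
\]
If $\Gamma$ also has an amplifier, the same holds with
$\tau(G)=O(\log n)$. The constants depend only on $\Gamma$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii) and (iii)]
Proposition~\ref{prop:hard} gives both lower bounds.

Without an amplifier, Lemmas~\ref{lem:rounds} and~\ref{lem:noamp} bound
the port queries by $\frac54\Delta kQ$. Since $k\le5Q/2$, we get
$T_{\Lazy}=O(Q^2)$. Also $T_{\Lazy}=O(n)$, so
$T_{\Lazy}/Q=O(\min\{Q,n/Q\})=O(\sqrt n)$.

In general, a round multiplies the number of discovered vertices by at
most $\Delta+1$. Therefore
\[
T_{\Lazy}\le k(\Delta+1)^{1+5Q/4}\le2^{cQ}
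\]
for a constant $c=c(\Gamma)$. If $Q\le(\log_2n)/(2c)$, then
$T_{\Lazy}\le\sqrt n$ and the ratio is $O(\sqrt n)$. Otherwise
$T_{\Lazy}=O(n)$ gives the ratio $O(n/\log n)$.
\end{proof}

The next two tests settle the amplifier question for many languages.

\begin{proposition}
\label{prop:tests}
\begin{enumerate}
\item[(a)] If every constraint of $\Gamma$ that contains $\emptyset$ is
a delta-matroid, then $\Gamma$ has no amplifier.
\item[(b)] If $[B]_d\in\Gamma$, where $0\in B$ and $B$ has consecutive
members $b<b'$ with $b'>2b+2$, then $\Gamma$ has an amplifier.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Bouchet and Cunningham~\cite{BC} proved that, for delta-matroids
$R,R'$ on possibly overlapping ground sets, the sets $Z\sd Z'$ with
$Z\in R$ and $Z'\in R'$ agreeing on the overlap form a delta-matroid.
Adding one vertex at a time, we see that the sets accepted by a gadget
without terminals form a delta-matroid containing $\emptyset$. Suppose
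it contains $I\cup O$. Starting from $\emptyset$, apply the exchange
axiom towards $I\cup O$ at one missing input at a time. This gives an
accepted set containing $I$ and at most $|I|$ outputs, so the gadget is
not an amplifier.

(b) Take one vertex with constraint $[B]_d$, with $b+1$ inputs and
$b'-b-1>b+1$ outputs. Attach caps to its other ports.
\end{proof}

\section{Examples and Open Problems}
\label{sec:open}

Table~\ref{tab:examples} shows that a single degree constraint can
produce any of the three regimes.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
\textbf{Constraint} & \textbf{Reason} & \textbf{Queries of \Lazy} &
$\rho_\Gamma(n)$\\
\hline
$[0,2,3]_3$ & delta-matroid & $\le23\,\tau$ & $\Theta(1)$\\
$[1,4]_4$ & Proposition~\ref{prop:tests}(a) & $O(\tau^2)$ &
$\Theta(\sqrt n)$\\
$[0,3]_3$ & Proposition~\ref{prop:tests}(b) & $2^{O(\tau)}$ &
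$\Theta(n/\log n)$\\
\hline
\end{tabular}
\caption{Feasible instances under local discovery. In each row,
$\Gamma$ consists of the listed constraint, the cap, the wire, the
switch, and the free leaf.}
\label{tab:examples}
\end{table}

Feasibility cannot be dropped, even for $T$-joins. Start with $k/2$
disjoint edges between terminals, and replace one of them by two edges
leading to caps. A competitor that knows which edge was replaced
verifies infeasibility with $O(1)$ queries. By the averaging argument
at the end of Appendix~\ref{app:hard}, every correct algorithm needs
$\Omega(k)$ queries for some choice of that edge.

Three questions remain. First, is the existence of an amplifier
decidable? For degree constraints, we do not know whether the condition
in Proposition~\ref{prop:tests}(b) is necessary. Second, admissibility
excludes languages in which constraints of mixed parity occur at
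terminals and nowhere else. Undiscovered vertices can then absorb only
an even number of loose ports, and our proof of
Lemma~\ref{lem:realize}(b) fails. Does the trichotomy persist? Third,
\Lazy{} solves a relaxed problem from scratch in every round. Can it be
implemented for $T$-joins in time nearly linear in its number of
queries?

\section{Conclusion}

For finite admissible languages under local discovery, a constant
instance-optimality ratio on feasible inputs is equivalent to the
delta-matroid exchange axiom. Undirected shortest paths are one case of
this, and the number of terminals plays no role in the ratio. When the
axiom fails, the best ratio has order $\sqrt n$ or $n/\log n$. The same
exploration rule is optimal, up to constants, in all three regimes.

\begin{thebibliography}{99}

\bibitem{BGN} O.~Ben-Eliezer, T.~Grossman, and M.~Naor.
On the instance optimality of detecting collisions and subgraphs.
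arXiv:2312.10196, 2023.

\bibitem{BJTWY} C.~Bertram, M.~V. Jensen, M.~Thorup, H.~Wang, and S.~Yan.
Instance-optimality of bidirectional Dijkstra on simple graphs.
arXiv:2608.24380, 2026.

\bibitem{Bouchet} A.~Bouchet.
Greedy algorithm and symmetric matroids.
\emph{Math. Programming} 38, 1987.

\bibitem{BC} A.~Bouchet and W.~H. Cunningham.
Delta-matroids, jump systems, and bisubmodular polyhedra.
\emph{SIAM J. Discrete Math.} 8, 1995.

\bibitem{BHKR} R.~Bruce, M.~Hoffmann, D.~Krizanc, and R.~Raman.
Efficient update strategies for geometric computing with uncertainty.
\emph{Theory Comput. Syst.} 38, 2005.

\bibitem{CCLV} N.~Cheung, T.~Chin, G.~Liu, and C.~Vinzant.
Valuated delta matroids and principal minors of Hermitian matrices.
arXiv:2507.16275, 2025.

\bibitem{Cornuejols} G.~Cornu\'ejols.
General factors of graphs.
\emph{J. Combin. Theory Ser. B} 45, 1988.

\bibitem{DS} C.~M. Dellin and S.~S. Srinivasa.
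A unifying formalism for shortest path problems with expensive edge
evaluations via lazy best-first search over paths with edge selectors.
\emph{ICAPS}, 2016.

\bibitem{FLN} R.~Fagin, A.~Lotem, and M.~Naor.
Optimal aggregation algorithms for middleware.
\emph{J. Comput. Syst. Sci.} 66, 2003.

\bibitem{Feder} T.~Feder.
Fanout limitations on constraint systems.
\emph{Theoret. Comput. Sci.} 255, 2001.

\bibitem{HHRTT} B.~Haeupler, R.~Hlad\'{\i}k, V.~Rozho\v{n}, R.~E. Tarjan,
and J.~T\v{e}tek.
Bidirectional Dijkstra's algorithm is instance-optimal.
\emph{SOSA}, 2025. Corrected version: arXiv:2410.14638v4, 2026.

\bibitem{KMT} Y.~Kobayashi, K.~Murota, and K.~Tanaka.
Operations on M-convex functions on jump systems.
\emph{SIAM J. Discrete Math.} 21, 2007.

\bibitem{Nisan} N.~Nisan.
CREW PRAMs and decision trees.
\emph{SIAM J. Comput.} 20, 1991.

\bibitem{Pozar} M.~Po\v{z}ar.
On the instance optimality of bidirectional Dijkstra's algorithm.
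arXiv:2608.26952, 2026.

\end{thebibliography}

\appendix

\section{Additional Proofs for Valuated Delta-Matroids}
\label{app:valuated}

\subsection{Proof of Lemma~\ref{lem:slices}}

\begin{proof}
Suppose first that $Z\sd Z'$ is a single element, say $a$. Extend $w$
by giving $b$ a weight of large absolute value, so that all minimizers
agree with $Z$ on $b$. Choose the weight of $a$ so that $S^Z\cup Z$ and
$S^{Z'}\cup Z'$ tie. These are then the only two minimizers. They
differ in $a$, and hence in at most one other element.

Now let $Z\sd Z'=\{a,b\}$. If one of the other two slices is proper,
apply the first case twice. Otherwise set $w(b)=0$ and choose $w(a)$ so
that the two proper slices tie. The two minimizers already differ in
$a$ and $b$, so $S^Z=S^{Z'}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:composition}}

\begin{proof}
We use induction on $|Y|$. The function $\omega_\emptyset$ is $0$ on
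the direct sum $R$ of the constraints and $\infty$ elsewhere, and $R$
is a delta-matroid. The base case is thus the known description of the
edges of a delta-matroid polytope (see~\cite{CCLV}). We include the
argument.

Suppose $U,W$ are the only minimizers of $w$ on $R$, and
$|U\sd W|\ge3$. For $a\in U\sd W$ put $\delta(a)=w(U\sd\{a\})-w(U)$,
and choose $a$ with $|\delta(a)|$ largest. Exchange gives
$b,b'\in U\sd W$ such that $U\sd\{a,b\}$ and $W\sd\{a,b'\}$ lie in $R$.
Neither set is $U$ or $W$, so
\[
\delta(\{a,b\})>0>\delta(\{a,b'\}).
\]
By the choice of $a$, these two sums cannot have opposite signs. This
proves the base case.

For the inductive step, let $\omega=\omega_Y$, and let $e\notin Y$ have
ports $a,b$. As in~\eqref{eq:glue},
$\omega_{Y\cup\{e\}}+w=\min\{g,h\}$, where
\[
g=\omega^\emptyset+w,\qquad h=\omega^{\{a,b\}}+\ell(e)+w .
\]
Suppose this function has a finite minimum $M$ attained by exactly two
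sets $S,S'$.

If one of $g,h$ equals $M$ at both sets, then $S,S'$ are exactly its
minimizers. Weights of large absolute value on $a$ and $b$ select that
slice of $\omega$, so $|S\sd S'|\le2$.

Otherwise, one of the sets is the unique minimizer of $g$ and the other
is the unique minimizer of $h$. A small generic perturbation of $w$
preserves this and gives every proper slice a unique minimizer.
Lemma~\ref{lem:slices} then yields $|S\sd S'|\le2$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:small}}

\begin{proof}
Choose positive generic weights $w$, so that the ratios
$(\omega(\emptyset)-\omega(S))/w(S)$ are distinct over the sets $S$
with $\omega(S)<\omega(\emptyset)$. Let $\lambda>0$ be the largest
ratio, attained at $S$. The minimizers of $\omega+\lambda w$ are
exactly $\emptyset$ and $S$. Hence $|S|\le2$.
\end{proof}

\section{Additional Proofs for a Known Vertex Set}
\label{app:standard}

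\begin{proof}[Proof of Theorem~\ref{thm:standard}]
In the standard model, Lemma~\ref{lem:coupling} holds for modifications
that add no vertices, and so does Lemma~\ref{lem:realize}(a). The
proofs of Lemmas~\ref{lem:slices}--\ref{lem:half} and
Proposition~\ref{prop:count} use neither admissibility, nor simplicity,
nor the competitor's oracle. It remains to verify~\eqref{eq:pairs}.

Let $(F,S)$ be a relaxed solution with $|S|\le2$ and $\ell(F)<\mu$.
The set $S$ is nonempty, and it has even size by the parity count in
Lemma~\ref{lem:realize}. Its two ports belong to edges $e,e'\notin F$.
If $e=e'$, making this edge light lowers the optimum, so $p(e)\ge4/5$.
Assume therefore that $e=ux$ and $e'=vy$ are distinct, with the ports
of $S$ at $u$ and $v$.

(a) Replace $e,e'$ by a light edge $uv$ and an edge $xy$, on the same
four ports. Then $F\cup\{uv\}$ is a solution of weight below $\mu$.
Thus~\eqref{eq:pairs} holds with $\gamma=4/5$, and the ratio is at most
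$23$.

(b) Here $p$ and $Q$ are averaged over the random representation.
Lemma~\ref{lem:coupling} holds for each representation, and hence on
average. Let $q_z(f)$ be the probability that $A$ reads the entry of
the edge $f$ in the list of $z$. For any two edges $f,f'$ at $z$,
\begin{equation}
\label{eq:swap}
q_z(f)\le2q_z(f')\le2p(f').
\end{equation}
Indeed, exchanging their positions in that list preserves the
distribution, and does not affect the run until one of the two
positions is read. So, given that one of the entries is read, each is
read first with probability $1/2$.

The odd-degree vertices of $F$ are $T\sd\{u\}\sd\{v\}$. Since
$\ell(F)<\mu$, we have $u\ne v$. The symmetric difference of $F$ with a
sufficiently light $uv$-path is a $T$-join of weight below $\mu$. Put
$\sigma=p(e)+p(e')$, and use the first of the following cases that
applies.
\begin{itemize}
\item If $uv\in E$, make it light. By~\eqref{eq:swap},
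$4/5\le p(uv)\le q_u(uv)+q_v(uv)\le2\sigma$.
\item If $x=y$, make $e$ and $e'$ light. Then $4/5\le\sigma$.
\item If $xy\in E$, make $e$, $xy$, and $e'$ light. By~\eqref{eq:swap}
at $x$ and $y$, we get $4/5\le\sigma+p(xy)\le3\sigma$.
\item Otherwise the replacement in (a) keeps the graph simple, and
$4/5\le\sigma$.
\end{itemize}
Thus~\eqref{eq:pairs} holds with $\gamma=4/15$. The implementation in
Corollary~\ref{cor:joins} makes at most $60Q$ adjacency queries and
$32.5Q$ degree queries.
\end{proof}

\section{Additional Constructions}
\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We build an instance in which avoiding one expensive edge forces the
use of many distant edges. If one of these is made heavy, a competitor
only has to exhibit it, whereas $A$ has to find it.

\emph{Fans.}
Let $U,W_0\in R$ and $a\in U\sd W_0$ violate the exchange axiom for some
$R\in\Gamma$. Choose $W\in R$ with $a\in U\sd W\subseteq U\sd W_0$ and
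with $K=U\sd W$ as small as possible. Then $|K|\ge3$. Moreover, $W$ is
the only member of $R$ that differs from $U$ at $a$ and agrees with $U$
outside $K$.

A \emph{fan} has a central vertex with constraint $R$. Each of its
ports outside $K$ is forced to agree with $U$: attach a cap if the port
is not in $U$, and a switch followed by a cap if it is. Each port in
$K$ is joined to an \emph{adapter}, which is a switch if the port is in
$U$ and a wire otherwise. The second port of the adapter dangles. It is
used exactly when the central port differs from its state in $U$.

The dangling port corresponding to $a$ is the input, and the other
$|K|-1\ge2$ are outputs. A fan accepts the empty set and the set of all
its dangling ports. Using its input forces all its outputs.

\emph{Halves.}
A \emph{core} is a chain of $r$ fans, with one output of each joined to
the input of the next, together with a \emph{root} switch joined to the
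first input. It has $r(|K|-2)+1>r$ remaining outputs. We extend it to a
\emph{half} in one of two ways.
\begin{enumerate}
\item[(I)] Extend every output by a path of $r$ wires. The half has
$\Theta(r)$ outputs and $\Theta(r^2)$ vertices.
\item[(II)] Suppose there is an amplifier with $i$ inputs. Attach a
wire to each of its dangling ports, so that joining copies creates no
parallel edges. Starting from one copy, repeatedly feed $i$ of the
current outputs into a new copy. This gives a constant-size amplifier
with $i$ inputs and at least $2i$ outputs, which we call a
\emph{doubler}. Take $r=i$, and feed $i$ outputs of the core into a
complete binary tree of doublers of depth $h$. Each child receives $i$
outputs of its parent. All unattached outputs are outputs of the half,
which has $\Theta(2^h)$ outputs and vertices.
\end{enumerate}
In both cases all terminals lie in the core, and using the first input
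forces every output of the half.

\emph{The instances.}
Take two copies of the half. Join the remaining ports of the two roots
by a \emph{bridge} of weight $1$, and join each output to its copy by
an edge called a \emph{link}. Let $m$ be the number of links. Give
weight $\varepsilon$ to edges inside fans and $2\varepsilon$ to all
other edges except the bridge. Choose $\varepsilon$ so that these
weights sum to less than $1$. This is the simple instance $G_0$. For
$1\le j\le m$, obtain $G_j$ by raising the weight of link $j$ to $2$.

A solution that avoids the bridge uses both first inputs, and hence all
links. Such a solution exists, since every fan and doubler accepts the
set of all its dangling ports. Therefore $\mu(G_0)<1$, while in $G_j$
every solution avoiding the bridge has weight at least $2$.

Let $J_0$ consist of the bridge and, in every fan, the edges at the
central ports in $U$. It is a solution, and $1\le\ell(J_0)<2$. No
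solution containing the bridge is lighter. Indeed, each edge of $J_0$
that such a solution omits has weight $\varepsilon$ and leads to a
switch adapter. The other edge of that adapter must then be used. That
edge lies outside $J_0$, has weight at least $2\varepsilon$, and meets
at most two adapters. Consequently
\[
\mu(G_j)=\ell(J_0)>\mu(G_0)\qquad(1\le j\le m).
\]

\emph{A competitor for $G_j$.}
The competitor checks that the terminal list is that of $G_j$. It makes
all vertex and port queries in the two cores. In one half, it also
makes all queries on the part that forces link $j$. This is one path of
wires in case (I), and at most $h+1$ doublers on a branch of the tree
in case (II). If every answer agrees with $G_j$, it returns
$\ell(J_0)$. At the first disagreement it runs \Lazy{} instead.

Consider any instance passing these checks. The set $J_0$ is a
solution, because all vertices outside the cores accept $\emptyset$.
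The preceding lower bound for solutions containing the bridge involves
only edges incident to the cores, all of which were checked. A solution
avoiding the bridge is forced, through checked vertices, to use the
link of weight $2$. So the competitor is correct on every instance.
Hence $\tau(G_j)=O(r)$ in case (I) and $\tau(G_j)=O(h)$ in case (II).

\emph{The cost of $A$.}
Run $A$ on $G_0$, and rank the links by the time at which one of their
ports is first queried. By Lemma~\ref{lem:coupling}, each link is
queried with probability at least $4/5$. In any run at most $m/2$ links
have rank at most $m/2$, so some link $j$ has such a rank with
probability at most $1/2$. With probability at least $3/10$, therefore,
link $j$ is queried and has rank greater than $m/2$. Up to and
including that query, $A$ makes the same queries on $G_j$ as on $G_0$.

In case (II) this gives $T_A(G_j)\ge3m/20=\Omega(2^h)$. In case (I),
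each link lies in the middle of its own path of $2r$ wires, none of
which is a terminal. To obtain a handle for an endpoint of the link,
$A$ must first reveal at least $r$ edges of that path. Hence
$T_A(G_j)\ge3mr/20=\Omega(r^2)$.

Finally, take $r$ in case (I), or $h$ in case (II), as large as
possible subject to having at most $n$ vertices. Then $r^2=\Theta(n)$
or $2^h=\Theta(n)$, respectively, which proves the proposition.
\end{proof}

\end{document}
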